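# Student Specialization at Every Layer of Deep Leaky ReLU Networks in Time Polynomial in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a fully connected Leaky ReLU teacher with $L$ layers, hidden width $m$, and at least $m$ inputs and $m$ outputs. Its parameters are arbitrary up to a random perturbation, which may be exponentially small, and are stored with polynomially many bits. We prove that such a teacher can be learned from high-precision examples in time polynomial in **both width and depth**. The result is a student of the same shape whose output equals the teacher's on a $1-\epsilon$ fraction of inputs. The input distribution needs no parametric form: it must not concentrate near a hyperplane or switch off an entire layer. If every node switches, and any two nodes of a layer disagree, with probability at least $\kappa$, then $O(\kappa^{-1}\log (mL))$ examples recover every node of every layer exactly. Without the perturbation, the same learning problem is cryptographically hard. The proof shows that the teacher's local affine maps at any two inputs can be factored layer by layer. The reason is that the inverse of a fixed-point network is a strong contraction in the 2-adic metric, which hides all but its lowest layers.

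## 1 Introduction

The hidden layers of a deep network receive no labels, and it is poorly understood when a learner can reconstruct them. The *teacher-student* setting makes this question precise. A fixed network labels the data, and one asks whether the nodes of a student *specialize*, that is, become copies of the teacher's nodes (Saad & Solla, 1996).

Tian (2020) proved specialization for deep ReLU and Leaky ReLU networks of finite width, with no parametric assumption on the inputs. His multi-layer theorem covers the lowest layer. It uses an augmented dataset whose size can be exponential in depth, and it assumes that training has already made the gradient small at every sample. This leaves a basic question open. Can all layers be recovered, from polynomially many ordinary examples, by an efficient procedure?

In this paper we answer yes for smoothed Leaky ReLU teachers whose hidden layers have a common width $m$ and which have at least $m$ inputs and outputs. The main step is a factoring theorem: **the teacher's local affine maps at two inputs reveal, separately for each layer, how the gates differ between them.** Linear algebra and linear programming then produce the student.

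The result differs from earlier guarantees in three ways. **(1)** The approximation scheme of Daniely et al. (2023b) learns random networks of constant depth and size $n$ in time $n^{\mathrm{poly}(1/\epsilon)}$. Our running time is a fixed polynomial in the size, the depth and $1/\epsilon$, and the teacher can be exponentially close to an arbitrary network. **(2)** Extraction attacks (Rolnick & Kording, 2020; Carlini et al., 2020) choose queries adaptively to locate node boundaries. We use no queries, and no sample has to be near a boundary. **(3)** The number of samples needed for exact specialization at all layers grows only logarithmically with depth.

Our algorithm uses lattice reduction and reads polynomially many bits of each example. We make no claim about SGD or about inverse-polynomial label noise.

## 2 Related Works

**Student-teacher setting.** Specialization was first analyzed for two-layer networks with Gaussian inputs in high dimension (Saad & Solla, 1996; Goldt et al., 2019). We take the gating notation, the anti-concentration condition and the teacher-agnostic augmentation from Tian (2020). Identifiability results (Phuong & Lampert, 2020; Grillo & Montúfar, 2026) concern whether the function determines the parameters, rather than the cost of finding them from examples.

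**Efficient learning.** Polynomial-time algorithms for one hidden layer exist under Gaussian inputs with non-degenerate weights (Awasthi et al., 2021) or positive output weights (Diakonikolas et al., 2026). For deeper networks, the algorithm of Chen et al. (2021) is exponential in network size, and Arora et al. (2014) treat sparse random generative networks. With queries, Daniely & Granot (2023) recover three-layer networks in general position, and a recent attack exploits quantized weights (arXiv:2612.07540). We know of no earlier guarantee that is polynomial in both width and depth for dense networks without skip connections under general input distributions.

**Hardness.** Worst-case ReLU networks are hard to learn from noiseless Gaussian examples, and at larger constant depth even from queries (Chen et al., 2022). Hardness from examples persists for smoothed depth-three ReLU networks with an output activation (Daniely et al., 2023a). Statistical query lower bounds hold for related models of random deep networks (Das et al., 2020; Agarwal et al., 2021).

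**Arithmetic methods.** Lattice reduction (Lenstra et al., 1982) recovers a rational linear map from one precise observation (Gamarnik et al., 2021) and learns single periodic neurons (Song et al., 2021). Our Lemma 3 adapts the first of these ideas. Common right divisors of integer matrices are classical, and matrix factorization has been used to attack hash functions (Tillich & Zémor, 2008). Our coprimality argument follows the sieve of Ekedahl (1991). The new ingredient is the use of these divisors together with the 2-adic expansion of the inverse network.

## 3 Mathematical Framework

**Notation.** The teacher has $L\ge2$ affine layers $A_l(x)=W_lx+b_l$. All hidden layers have width $m\ge2$. The input dimension $d$ and the output dimension $C$ are at least $m$. The activation is $\sigma(t)=\max(t,ct)$, where $c=r/s$ for integers $0<r<s$. The pre-activations and the output are
$$h_1=A_1(x),\qquad h_{l+1}=A_{l+1}(\sigma(h_l)),\qquad f^*(x)=h_L .$$
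The *gate* $z_{l,j}(x)$ is $1$ if $h_{l,j}(x)>0$ and $c$ otherwise. The diagonal matrix $D_l(x)$ holds the gates of layer $l$. Juxtaposition denotes composition, and $\bar G$ is the linear part of an affine map $G$. The *local map* at $x$ is
$$F_x=A_LD_{L-1}(x)A_{L-1}\cdots D_1(x)A_1 .$$
Two networks are *equivalent* if they differ by permutations and positive rescalings of hidden nodes. We write $\log$ for $\log_2$.

**Definition 1 (Smoothed teacher).** Let $K\ge s$ and $B$ be integers. A teacher is *$(K,B)$-smoothed* if its weights and biases are independent random variables in $[-K,K]$ with densities at most $K$, each rounded to the nearest multiple of $2^{-B}$.

All our bounds depend on $\log K$. Hence the definition covers any bounded network plus exponentially small uniform noise. It also covers Gaussian weights and biases, after truncating negligible tails. The learner knows the shape, $c$ and $B$.

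**Definition 2 (Live input).** An input is *live* if no hidden pre-activation is zero and every hidden layer has at least one positive pre-activation.

**Definition 3 (Distinguished node).** Inputs $x_1,\dots,x_N$ *distinguish* node $(l,j)$ if the sequence $(z_{l,j}(x_i))_{i\le N}$ is not constant and differs from the sequence of every other node of layer $l$.

**Transitions.** The *core* of the teacher keeps only its first $m$ inputs and first $m$ outputs, so all its weight matrices are square. Up to and including Theorem 1 we work with the core, and suppose these matrices are invertible.

A *gate sequence* $D=(D_1,\dots,D_{L-1})$ is any list of diagonal matrices with diagonal entries in $\{c,1\}$. It need not come from an input. It is *live* if no $D_l$ equals $cI$. Put $G_l=A_lD_{l-1}\cdots D_1A_1$ and $F=G_L$, and define $G_l'$ and $F'$ in the same way from a second sequence $D'$. The *transition* at layer $l$ is
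$$T_l=G_l^{-1}D_l^{-1}D_l'\,G_l. \tag{1}$$

**Lemma 1 (Transition rule).** *For every $l$ we have $G_l'=G_lT_{l-1}\cdots T_1$. In particular,*
$$F^{-1}F'=T_{L-1}\cdots T_1. \tag{2}$$
*The $j$-th coordinate $g_j$ of $G_l$ satisfies $g_j\circ T_l=(z'_{l,j}/z_{l,j})\,g_j$.*

## 4 Simple Example: Two-layer Network

For $L=2$, the product (2) has one factor, so two local maps give $T_1$ directly. By Lemma 1, the teacher's pre-activations are eigenvectors of $\varphi\mapsto\varphi\circ T_1$ on the space of affine functions. Comparing $x_1$ with every other sample gives a commuting family of such operators. A distinguished node spans one joint eigenspace by itself, which determines the node up to scale. This is the simultaneous diagonalization familiar from tensor decomposition (Leurgans et al., 1993).

For larger $L$ we observe only a product of $L-1$ transitions, and they do not commute. Expanding it over paths gives exponentially many terms. We factor the product instead.

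## 5 Main Theorems

Fix $\delta\in(0,1)$. Throughout this section the teacher is $(K,B)$-smoothed with
$$B\ge \big(mL\log(K/\delta)\big)^{a}, \tag{3}$$
where $a$ is a sufficiently large absolute constant. Lemma 2 in the Appendix lists three properties of the core that hold with probability at least $1-\delta$. We call a teacher with these properties *generic*. They do not involve the data, so the inputs below may be chosen after the teacher.

### 5.1 Specialization at Every Layer

**Theorem 1 (Two local maps reveal all transitions).** *For a generic teacher and any two live gate sequences, a deterministic algorithm computes $T_1,\dots,T_{L-1}$ from $F$ and $F'$ in time $\mathrm{poly}(m,L,B)$.*

*Proof sketch.* Write $X_l=2^BW_l$ and $\beta_l=2^Bb_l$, which have integer entries. Then
$$F^{-1}(0)=-X_1^{-1}\beta_1-2^B\,X_1^{-1}D_1^{-1}X_2^{-1}\beta_2-2^{2B}(\cdots).$$
Each further layer enters with another factor $2^B$. Reduction modulo a power of two therefore removes the upper layers, however many there are.

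Let $l$ be the lowest layer at which the sequences differ. The rows of $\bar F$ and $\bar F'$ generate a lattice that reveals their common right factor $G_l$, up to a change of coordinates with far fewer than $B$ bits. In these coordinates, $T_l$ is the only affine map with so few bits that sends $F'^{-1}(0)$ to $F^{-1}(0)$ modulo a large power of two. Lattice reduction finds it. Dividing it out makes the two sequences agree at layer $l$, and we repeat.

**Theorem 2 (Specialization).** *Let the teacher be generic. Given live rational inputs $x_1,\dots,x_N$ and their local maps, a deterministic polynomial-time algorithm returns a student of the teacher's shape with the following properties.*

*(a) Its output equals $f^*$ in a neighborhood of every $x_i$.*

*(b) For every distinguished node $(l,j)$, some student node of layer $l$ has pre-activation $\alpha_{l,j}h_{l,j}$ on all these neighborhoods, with a constant $\alpha_{l,j}>0$.*

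*(c) If all hidden nodes are distinguished, the student is equivalent to the teacher.*

*Conversely, if some node is not distinguished, then an inequivalent network of the same shape, with parameters in $2^{-B}\mathbb Z$, has the same local maps at all $x_i$.*

### 5.2 Learning from Examples

Local maps are not part of an ordinary dataset. Either of the following kinds of data supplies them.

- **Plain examples.** For some $\eta\ge1$, the input distribution satisfies
$$\mathbb P\big[\,|w^\top x+w_0|\le t\,\big]\le\eta t\qquad\text{for all }\|w\|_2=1,\ w_0\in\mathbb R,\ t>0. \tag{4}$$
The learner sees each coordinate of $x_i$ and $f^*(x_i)$ up to an arbitrary error of at most $2^{-b}$, where $b=\mathrm{poly}(d,L,B,\log(\eta N/\delta))$.
- **Augmented examples.** The distribution is any distribution on rational inputs. The learner sees exact labels at $x_i$ and at $x_i+\gamma_i e_u$ for $u=1,\dots,d$. The step $\gamma_i$ has polynomial bit length and does not depend on the teacher's parameters.

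Condition (4) is the population form of the first dataset condition in Tian (2020). It holds, for example, for any distribution after adding exponentially small Gaussian noise.

**Theorem 3 (Learning at any depth).** *Let the teacher be generic, with $n$ parameters. Draw $N$ independent plain or augmented examples, and let $\rho$ be the probability that an input is not live. An algorithm that runs in time polynomial in $n$, $B$ and the bit length of the data returns a student of the teacher's shape. Each of the following holds with probability at least $1-\delta-N\rho$.*

*(a) For $N\ge a\,\epsilon^{-1}\big(n^2\log(2/\epsilon)+\log(2/\delta)\big)$, the student's output equals $f^*$, and all identities in Theorem 2(b) hold, outside a set of probability at most $\epsilon$.*

*(b) Suppose every gate takes each of its two values with probability at least $\kappa$, and any two gates of one layer differ with probability at least $\kappa$. For $N\ge\kappa^{-1}\ln(4m^2L/\delta)$, the student is equivalent to the teacher.*

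For random teachers, liveness does not have to be assumed.

**Corollary 1 (Random teachers).** *Suppose each parameter is symmetric about zero and the input distribution is fixed before the teacher is drawn. Then the conclusion of Theorem 3(a) holds with probability at least $1-2\delta-NL(2^{-m}+mK2^{-B})$ over the teacher and the data.*

In particular, Gaussian teachers of any polynomial depth, rounded to sufficiently many bits, are learnable in polynomial time under every distribution that satisfies (4) with $\log\eta$ polynomial.

## 6 Discussions

**The perturbation is necessary.** Invertibility and a wide output do not make the problem easy by themselves.

**Theorem 4 (Worst-case hardness).** *Let $c=1/2$ and assume that one-way functions exist. No polynomial-time algorithm predicts $f^*$ as in Theorem 3(a), with $\epsilon=\delta=1/10$, for all teachers with $d=C=m$ and dyadic parameters. This holds even if (4) is satisfied with $\eta=16\sqrt m$, every input is live, and the local maps are given.*

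**Depth costs bits rather than samples.** Theorem 3(b) can recover about $m^2L$ parameters from logarithmically many examples. This is possible because each example carries many bits, and the required precision grows polynomially with $L$. Statistical query bounds do not apply to an algorithm that reads individual examples in this way.

**What the assumptions exclude.** The proof inverts the local maps. This is why it needs $c\neq0$, equal hidden widths, and $d,C\ge m$. It also uses randomness in the biases. The theorems of Tian (2020) allow ReLU and unequal widths, and they apply to every over-realized student with small gradients. Ours concern the student that the algorithm constructs.

## 7 Conclusion and Future Work

For smoothed Leaky ReLU teachers of constant width with wide outputs, exact specialization at every layer takes polynomial time at any depth. It succeeds precisely when the data distinguish all nodes, and prediction remains efficient when they do not. We leave open whether scalar outputs suffice, whether logarithmic precision suffices, and whether a gradient method can achieve a similar dependence on depth.

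---

# Appendix

## A Mathematical Framework

### A.1 Lemma 1

*Proof.* Equation (1) says that $G_lT_l=D_l^{-1}D_l'G_l$, and its $j$-th coordinate is the last claim. For the first claim, $G_1'=G_1$, and by induction
$$G'_{l+1}=A_{l+1}D_l'G_lT_{l-1}\cdots T_1=A_{l+1}D_lG_lT_l\cdots T_1=G_{l+1}T_l\cdots T_1.\qquad\square$$

### A.2 Conventions

A number is *small* if its absolute value is at most $2^{(mL\log(KB/\delta))^{O(1)}}$. The implied constants are absolute and do not depend on $a$. Only finitely many such bounds occur below. By (3), we can therefore choose $a$ so that
$$\text{every small number that occurs is less than }2^{B/(8m)}\le 2^{B/16}. \tag{5}$$
A rational vector, matrix or affine map has *small height* if its coefficients are small integers divided by one small integer. Composition of two maps preserves this property, and so does inversion, by Cramer's rule.

For a rational $t$, let $v(t)$ be the exponent of $2$ in $t$, with $v(0)=\infty$. For a vector or matrix, $v$ is the minimum over its entries. We write $\mathbb Z^mP$ for the lattice generated by the rows of $P$.

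We use two standard tools.

- **LLL** (Lenstra et al., 1982; Kannan & Bachem, 1979). Given rational generators of a lattice of rank $k$, one can compute in polynomial time a basis with two properties. Its first vector is at most $2^k$ times as long as a shortest nonzero lattice vector. If the lattice contains $k$ independent vectors of length at most $R$, then every basis vector has length at most $2^kR$.
- **Schwartz–Zippel.** Suppose independent variables in a field take each value with probability at most $\alpha$. Then a nonzero polynomial of degree $k$ in them vanishes with probability at most $k\alpha$.

## B Main Theorems

### B.1 Lemma 2

For the core, let $X_l=2^BW_l$, $\beta_l=2^Bb_l$ and $k_l=A_l^{-1}(0)=-X_l^{-1}\beta_l$. For a gate sequence $D$ and $l<L$, define the integer matrix
$$P_l(D)=X_L(sD_{L-1})\cdots X_{l+1}(sD_l).$$

**Lemma 2 (Genericity).** *There is a small $H$ such that the following hold with probability at least $1-\delta$.*

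*(G1) Every $W_l$ is invertible, with $\|W_l^{-1}\|\le H$ and $2^{v(\det X_l)}\le H$.*

*(G2) For all $l$ and all live $D,D'$ with $D_l\ne D_l'$, the lattice $\mathbb Z^mP_l(D)+\mathbb Z^mP_l(D')$ has index at most $H$ in $\mathbb Z^m$.*

*(G3) For all $l$ and all nonzero $(u,u_0)\in\mathbb Z^{m+1}$ with entries at most $2^{B/(8m)}$ in absolute value, $v(u^\top k_l+u_0)<B/2$.*

*Proof.* An entry of $X_l$ or $\beta_l$ lies in $[-K2^B,K2^B]$ and takes each value with probability at most $K2^{-B}$. It therefore falls in a given residue class modulo $q$ with probability at most
$$3K^2/\min(q,2^B). \tag{6}$$
A nonzero minor of $X_l$ has at most $\omega=m(B+\log(mK))$ prime factors. Put
$$H_0=\lceil 60K^2m^3L^2\omega\,4^{mL}/\delta\rceil,\qquad H_1=\exp(7\ln^2H_0),\qquad\alpha=3K^2/H_0 .$$
Both $H_0$ and $H_1$ are small. Call a prime *large* if it exceeds $H_0$, and call an integer *smooth* if it has no large prime factor. The *smooth part* of an integer is its largest smooth divisor, taken to be $\infty$ for $0$.

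**Step 1: conditioning.** Reveal the leading principal submatrices of $W_l$ in order. The ratio of the $j$-th leading minor to the previous one is the $(j,j)$ entry plus a function of the other entries. So it is below $1/H_0$ in absolute value with probability at most $3K/H_0\le\alpha$. Except with probability $mL\alpha$, every $|\det W_l|$ is at least $H_0^{-m}$, and then every $\|W_l^{-1}\|$ is small.

**Step 2: smooth parts.** Let $\Delta_j$ be the $j$-th leading minor of $X_l$, with $\Delta_0=1$, and let $x$ be the $(j,j)$ entry. Condition on the other entries and suppose $\Delta_{j-1}\neq0$. Then $\Delta_j=g\,(g_1x+g_0)$, where $g$ divides $\Delta_{j-1}$ and $\gcd(g_0,g_1)=1$.

For any $q$, the condition $q\mid g_1x+g_0$ confines $x$ to at most one class modulo $q$. If the smooth part of $g_1x+g_0$ exceeds $H_1$, then this number has a smooth divisor $q\in(H_1,H_0H_1]$. Rankin's bound with $\theta=1/\ln H_0$ gives
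$$\sum_{q>H_1\text{ smooth}}\frac1q\le H_1^{-\theta}\prod_{p\le H_0}(1-p^{\theta-1})^{-1}\le H_0^{-7}\exp\Big(2e\sum_{p\le H_0}\frac1p\Big)\le\frac1{H_0}.$$
Here we used $p^{\theta-1}\le\min(2^{-1/2},e/p)$ and $\sum_{p\le H_0}1/p\le\ln H_0$. By (6), the smooth part of $g_1x+g_0$ exceeds $H_1$ with probability at most $\alpha$. Except with probability $mL\alpha$, every $\det X_l$ thus has smooth part at most $H_1^m$. With Step 1, this proves (G1).

**Step 3: no large prime divides two determinants.** Given $X_l$ with nonzero determinant, there are at most $\omega$ primes to check. Each divides another given $\det X_t$ with probability at most $m\alpha$. The total failure probability is at most $L^2\omega m\alpha$.

**Step 4: any $m-1$ columns of $X_l$ are independent modulo every large prime.** Permute the chosen columns to the front. Let $\mathcal E_j$ be the event that the leading $(j+1)\times j$ submatrix has rank $j$ modulo every large prime. The event $\mathcal E_0$ always holds.

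Suppose $\mathcal E_{j-1}$ holds and the leading $j\times j$ minor is nonzero. The leading $j\times j$ submatrix is then singular modulo at most $\omega$ large primes, and for each of them its kernel is a line. Row $j+1$ is independent of this submatrix and annihilates that line with probability at most $\alpha$. The minor is zero with probability at most $m\alpha$. Summing over $j$, the omitted column and $l$, the failure probability is at most $Lm^2(\omega+m)\alpha$.

It follows that if a large prime $p$ divides $\det X_l$, the kernel of $X_l$ modulo $p$ is spanned by one vector with no zero coordinate.

**Step 5: no large prime divides the index in (G2).** Suppose a large $p$ does. Then $P_l(D)$ and $P_l(D')$ have a common nonzero kernel vector modulo $p$. By Step 3, $p$ divides $\det X_t$ for exactly one $t$, and $t>l$. Let $w$ span the kernel of $X_t$ modulo $p$.

The values $1,c,c^{-1}$ are distinct modulo $p$, since $p>2K$. So the distinct matrices $D_l$ and $D_l'$ could be proportional modulo $p$ only if they were $I$ and $cI$. Liveness excludes this.

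If $t=l+1$, the two kernels are spanned by $D_l^{-1}w$ and $D_l'^{-1}w$. These are not proportional, because $w$ has no zero coordinate.

If $t>l+1$, the kernels are spanned by
$$D_l^{-1}\operatorname{adj}(X_{l+1})\,u\qquad\text{and}\qquad D_l'^{-1}\operatorname{adj}(X_{l+1})\,u', \tag{7}$$
where $u,u'\neq0$ depend only on $p$, the gates and $X_{l+2},\dots,X_t$. Condition on these matrices, which also fixes the at most $\omega$ candidates for $p$.

Some $2\times2$ minor of the pair (7) is a nonzero polynomial in $X_{l+1}$ over $\mathbb F_p$. Indeed, if $u,u'$ are independent, choose $X_{l+1}^{-1}$ to send them to $e_1,e_2$. If they are proportional, choose it to send $u$ to the all-ones vector. The minor has degree at most $2m$, so it vanishes with probability at most $2m\alpha$. A union bound over $l,t,p,D,D'$ gives failure probability at most $2mL^2\omega4^{mL}\alpha$.

The index is therefore smooth. It divides $\det P_l(D)$, so by Step 2 it is at most $(sH_1)^{mL}$. This proves (G2). The failure probabilities in Steps 1–5 sum to at most $10m^3L^2\omega4^{mL}\alpha\le\delta/2$.

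**Step 6: (G3).** Let $R=2^{B/(8m)}$. If $u=0$, then $v(u_0)\le\log R<B/2$. Otherwise condition on an invertible $X_l$ and put $w^\top=u^\top X_l^{-1}$. Since $u^\top=w^\top X_l$ and $X_l$ is integral, some $w_j$ has $v(w_j)\le v(u)\le\log R$.

Given the other entries of $\beta_l$, the inequality $v(u_0-w^\top\beta_l)\ge B/2$ confines $\beta_{l,j}$ to one class modulo a number at least $2^{B/2}/R$. By (6), the total failure probability is at most
$$L(3R)^{m+1}\cdot3K^2R\,2^{-B/2}\le L\,3^{m+2}K^2\,2^{-B/4}\le\delta/2.\qquad\square$$

### B.2 Theorem 1

*Proof.* Let $l$ be the lowest layer with $D_l\ne D_l'$, and put $l=L$ if there is none. Write $G=G_l=G_l'$, $F=VG$ and $F'=V'G$. For $l<L$,
$$V=A_LD_{L-1}\cdots A_{l+1}D_l,\qquad \bar V=(s2^B)^{-(L-l)}P_l(D),$$
and likewise for $V'$. By (G1), the numbers $\|\bar G\|$, $\|\bar G^{-1}\|$ and $\|G(0)\|$ are small.

**Step 1: find $l$.** Compute the lattice $\Lambda=\mathbb Z^m\bar F+\mathbb Z^m\bar F'$. By (G2),
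$$\Lambda=(s2^B)^{-(L-l)}\Lambda_0\,\bar G,$$
where $\Lambda_0\subseteq\mathbb Z^m$ has index $\iota\le H$. For $l=L$ this holds with $\Lambda_0=\mathbb Z^m$. Both $\iota|\det\bar G|$ and its reciprocal are small. By (5), $L-l$ is the integer nearest to
$$-\frac{\log\operatorname{covol}\Lambda}{m\log(s2^B)} .$$
If $l=L$, stop.

**Step 2: find $\bar G$ up to a small integer matrix.** We now know $\Lambda_0\bar G$. It contains the rows of $\iota\bar G$. LLL therefore returns a basis matrix $\bar E$ whose rows have length at most $2^mH\|\bar G\|$. Then $\bar E=Z\bar G$ for a nonsingular integer matrix $Z$. The entries of $Z$ are at most $2^mH\|\bar G\|\|\bar G^{-1}\|$, which is small.

**Step 3: the upper layers are 2-adically negligible.** Let $\mu=\max_t v(r\det X_t)$. By (G1), $2^\mu$ is small. For every $t>l$ we have $v(D_{t-1}^{-1}X_t^{-1})\ge-\mu$ and
$$D_{t-1}^{-1}A_t^{-1}(y)=D_{t-1}^{-1}X_t^{-1}(2^By-\beta_t)=D_{t-1}^{-1}k_t+2^BD_{t-1}^{-1}X_t^{-1}y .$$
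If $v(y)\ge-\mu$, the middle expression again has valuation at least $-\mu$, because $B\ge\mu$. Start from $y=0$ and apply this for $t=L,\dots,l+1$. We obtain
$$v\big(V^{-1}(0)\big)\ge-\mu,\qquad v\big(V^{-1}(0)-D_l^{-1}k_{l+1}\big)\ge B-2\mu . \tag{8}$$
The same holds for $V'$ and $D_l'$.

**Step 4: find $G$ up to an affine map of small height.** Let $\xi=F^{-1}(0)$. Compute the unique $e\in[0,1)^m$ whose denominators are powers of two and which satisfies $v(e+\bar E\xi)\ge0$. Define $E(x)=\bar Ex+e$. Then $E=SG$, where
$$S(y)=Zy+e-ZG(0).$$
Since $G(\xi)=V^{-1}(0)$, the translation part of $S$ equals $(e+\bar E\xi)-ZV^{-1}(0)$. By (8), it has valuation at least $-\mu$. The odd part of its denominator divides $s^L$, because this is true of $e$ and $G(0)$. Its norm is small, because $Z$ and $\|G(0)\|$ are small. So $S$ has small height.

**Step 5: find the transition.** Compute $\zeta=E(F^{-1}(0))$ and $\zeta'=E(F'^{-1}(0))$. These equal $S(V^{-1}(0))$ and $S(V'^{-1}(0))$. With $k=k_{l+1}$, (8) gives
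$$v\big(\zeta-S(D_l^{-1}k)\big)\ge B-2\mu,\qquad v\big(\zeta'-S(D_l'^{-1}k)\big)\ge B-2\mu. \tag{9}$$
The unknown map $Y=SD_l^{-1}D_l'S^{-1}$ has small height and sends $S(D_l'^{-1}k)$ to $S(D_l^{-1}k)$. By (5) and (9), $v(Y(\zeta')-\zeta)\ge3B/4$.

For each coordinate $j$, consider the lattice
$$\big\{(q,u,u_0)\in\mathbb Z^{m+2}:\ v(q\zeta_j-u^\top\zeta'-u_0)\ge3B/4\big\}.$$
It is defined by one linear congruence, so a basis is computable. Clearing denominators in the coordinate function $Y_j$ gives a nonzero lattice vector with small entries. Hence LLL also returns a nonzero vector $(q,u,u_0)$ with small entries.

Put $\varphi(y)=qY_j(y)-u^\top y-u_0$. This affine function has small height, and $v(\varphi(\zeta'))\ge3B/4$. The function $\psi=\varphi\circ SD_l'^{-1}$ also has small height, and $v(\psi(k))\ge3B/4$ by (5) and (9). Clearing denominators does not decrease this valuation, so (G3) forces $\psi=0$. Thus $\varphi=0$. Since $(q,u,u_0)\ne0$, it follows that $q\neq0$ and
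$$Y_j(y)=(u^\top y+u_0)/q .$$
We have found $Y$, and therefore $T_l=E^{-1}YE$.

**Step 6: repeat.** The map $F'T_l^{-1}=V'D_l'^{-1}D_lG$ belongs to the gate sequence obtained from $D'$ by replacing $D_l'$ with $D_l$. That sequence is live and agrees with $D$ through layer $l$. By (1), its higher transitions are unchanged. Replace $F'$ with this map and return to Step 1. Layers that are never selected have the identity as their transition.

There are at most $L$ rounds. Each starts from the exact maps of two gate sequences, whose coefficients have $O(LB)$ bits. So neither the height bounds nor the bit lengths accumulate from round to round. $\square$

### B.3 Theorem 2

*Proof.* **Reduction to the core.** Let $W$ consist of the first $m$ columns of $W_1$, and put $R=W^{-1}W_1$. The teacher depends on $x$ only through $Rx$, and the core has the same hidden pre-activations at $Rx$ as the teacher has at $x$. The matrix $R$ is computable: multiply the first $m$ rows of $\bar F_{x_1}$ on the left by the inverse of their leading $m\times m$ block. We may thus take $d=m$ and compose the student's first layer with $R$ at the end. Theorem 1 is applied to the first $m$ outputs.

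**Construction.** Let $G_l$ be defined by the gates of $x_1$. Apply Theorem 1 to each pair $(x_1,x_i)$ to get transitions $T_l^i$. Compute the points
$$x_l^i=T^i_{l-1}\cdots T^i_1(x_i).$$
By Lemma 1, $h_l(x_i)=G_l(x_l^i)$.

Fix a hidden layer $l$. The coordinates $g_1,\dots,g_m$ of $G_l$, together with the constant $1$, form a basis of the affine functions. By Lemma 1, this basis diagonalizes all the operators $\varphi\mapsto\varphi\circ T_l^i$. Their eigenvalues lie in $\{1,c,c^{-1}\}$, so we can compute their joint eigenspaces by rational linear algebra. There are two kinds.

- Each non-constant sequence $(z^i)_i$ of gate values that occurs in the layer has one eigenspace. It is spanned by the $g_j$ with that sequence. Its eigenvalues $z^i/z^1$, divided by their maximum, give the sequence itself. By linear programming, find $\varphi$ in this space with $\varphi(x_l^i)\ge1$ when $z^i=1$ and $\varphi(x_l^i)\le-1$ when $z^i=c$. A multiple of $g_j$ is feasible. Choose a basis of the space so close to $\varphi$ that every basis element has the same signs at these points.
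- The remaining eigenspace has all eigenvalues equal to $1$. It is spanned by $1$ and the $g_j$ with constant gates. Choose a basis modulo constants, and add constants to make it positive at all $x_l^i$.

The $m$ chosen functions form an invertible affine map $\hat G_l$. Let $\hat D_l^i$ be the gate matrix of the vector $\hat G_l(x_l^i)$. By construction,
$$\hat G_lT_l^i=(\hat D_l^1)^{-1}\hat D_l^i\,\hat G_l. \tag{10}$$
Put $\hat G_L=F_{x_1}$, with all $C$ outputs, and define the student by
$$\hat A_1=\hat G_1,\qquad \hat A_{l+1}=\hat G_{l+1}\hat G_l^{-1}(\hat D_l^1)^{-1}.$$
Each $\hat G_l$ is computed separately from data of polynomial length, so the total time is polynomial.

**Correctness.** By (10) and induction on $l$, the student's pre-activation at layer $l$ near $x_i$ is $\hat G_lT^i_{l-1}\cdots T_1^i$, and its gates there are $\hat D_l^i$. For $l=L$, this map is $F_{x_i}$ by the first identity of Lemma 1, which does not need $A_L$ to be square. This proves (a).

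A distinguished node has a one-dimensional eigenspace. The chosen function is then a multiple of $g_j$, and the sign constraints make the multiple positive. This proves (b).

If all nodes are distinguished, then $\hat G_l=\Pi_lG_l$, where $\Pi_l$ is a permutation matrix times a positive diagonal matrix. Also $\hat D_l^1=\Pi_lD_l(x_1)\Pi_l^{-1}$. With $\Pi_0=\Pi_L=I$, we get $\hat A_l=\Pi_lA_l\Pi_{l-1}^{-1}$, which proves (c).

We record one more property. Training inputs with the same teacher gates receive the same student gates. The inputs with a given strict sign pattern form a convex set. So the identities in (a) and (b) hold on the convex hull of any training inputs that share their teacher gates.

**Converse.** Suppose node $(l,j)$ has a constant gate. Add $s$ to its bias if it is active, subtract $s$ otherwise, and compensate in $b_{l+1}$. Suppose instead that it has the same gates as $(l,j')$. Replace $h_{l,j}$ with $h_{l,j}+h_{l,j'}$, and subtract column $j$ of $W_{l+1}$ from column $j'$.

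Both changes keep all parameters in $2^{-B}\mathbb Z$ and preserve the gates and local maps at every $x_i$. The layers below $l$ are unchanged and have full row rank, so any equivalence must be trivial on them. At layer $l$ the change is a translation or a shear, which is not a scaled permutation. $\square$

### B.4 Lemma 3

**Lemma 3 (Examples give local maps).** *An augmented example with a live input $x$ yields $F_x$ in polynomial time. For plain examples, with probability at least $1-\delta/2$, the following holds for every live $x_i$. Its local map is computable in polynomial time, and so are $2d$ live rational points that have the gates of $x_i$ and contain $x_i$ in their convex hull.*

*Proof.* Put $Q=(s2^B)^L$ and $M=Q((m+1)K)^L$. For fixed gates, $Q$ times any pre-activation or output is an affine function with integer coefficients at most $M$ in absolute value.

**Augmented examples.** Let $q$ be a common denominator of $x$. Every hidden pre-activation $h$ satisfies $|Qh(x)|\ge1/q$. By induction over layers, a step $\gamma=1/(2Mq)$ along an axis changes no gate. The $d+1$ labels then determine $F_x$.

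**Plain examples.** Put
$$M_1=2^{d+2}(2d+3)M,\qquad M_2=2MM_1,\qquad\tau=(d+2)M_22^{-b}.$$
Call $x$ *good* if $|w^\top x+w_0|>\tau$ for every nonzero integer vector $(w,w_0)$ with entries at most $M_2$ in absolute value. Choose $b$ so that $N(2M_2+1)^{d+1}\eta\tau\le\delta/2$. Then $\tau<1$, and by (4) all $N$ inputs are good with probability at least $1-\delta/2$.

Fix a good input $x$ and one output coordinate $y$, observed as $\tilde x$ and $\tilde y$. Write $Qy=u_*^\top x+u_{*0}$, where $(u_*,u_{*0})/Q$ is the corresponding row of $F_x$. Apply LLL to the lattice of vectors
$$\big(q,\ u,\ u_0,\ 2^b(q\tilde y-u^\top\tilde x-u_0)\big),\qquad (q,u,u_0)\in\mathbb Z^{d+2}.$$
The choice $(Q,u_*,u_{*0})$ has length at most $(2d+3)M$. So LLL returns a nonzero vector of length at most $M_1$. For this vector, $|qy-u^\top x-u_0|\le(d+2)M_12^{-b}$. Multiplying by $Q$ gives
$$\big|(qu_*-Qu)^\top x+(qu_{*0}-Qu_0)\big|\le\tau .$$
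The coefficients are integers of absolute value at most $M_2$, so they all vanish. Hence $q\neq0$, and $(u,u_0)/q$ is the required row.

Finally, consider the $2d$ points $\tilde x\pm d2^{-b}e_u$. Their convex hull contains $x$, and each is within $\ell_1$ distance $2d2^{-b}$ of $x$. If $x$ is good and live, then every hidden pre-activation satisfies $|Qh(x)|>\tau\ge2dM2^{-b}$. By induction over layers, all these points have the strict sign pattern of $x$. $\square$

### B.5 Theorem 3

*Proof.* All inputs are live except with probability $N\rho$. Apply Lemma 3 and then Theorem 2. For plain examples, give Theorem 2 the $2d$ rational points around each $x_i$. By the convex hull property in B.3, the student's output and the node identities are correct at the true inputs $x_i$.

**(a)** For each student, consider the set of inputs on which its output differs from $f^*$ or one of the node identities fails. Each identity can be written as a linear equation between one teacher pre-activation and the $m$ student pre-activations of that layer. Such a set is described by $O(n)$ real parameters, and membership is decided by $O(n)$ arithmetic operations and comparisons.

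A class with $k$ parameters and such a test of length $t$ has VC dimension $O(kt)$ (Goldberg & Jerrum, 1995). Here this is $O(n^2)$. For a class of VC dimension $k$, a sample of size $O(\epsilon^{-1}(k\log(2/\epsilon)+\log(2/\delta)))$ meets every set of probability above $\epsilon$, except with probability $\delta/2$ (Blumer et al., 1989). Our student's set contains no $x_i$, so its probability is at most $\epsilon$.

**(b)** All nodes are distinguished once each of at most $2m^2L$ events has occurred in the sample. Each has probability at least $\kappa$. The failure probability is at most $2m^2Le^{-\kappa N}\le\delta/2$. Now apply Theorem 2(c). $\square$

### B.6 Corollary 1

*Proof.* Fix an input and condition on the layers below $l$. The $m$ pre-activations of layer $l$ are independent and symmetric, so all are negative with probability at most $2^{-m}$. Each is zero with probability at most $K2^{-B}$, because of its bias. Hence $\mathbb E\rho\le L(2^{-m}+mK2^{-B})$. Combine this with Lemma 2 and Theorem 3(a). $\square$

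### B.7 Theorem 4

*Proof.* One-way functions yield pseudorandom functions $g:\{0,1\}^k\to\{0,1\}$ with NAND circuits of polynomial size (Goldreich et al., 1986; Håstad et al., 1999). We embed such a circuit in a teacher.

On a bounded domain, one hidden layer can apply $\sigma$ to one coordinate and leave the others unchanged. To do so, add large integer biases to the others and remove them in the next layer. For $c=1/2$ we have $-2\sigma(-\sigma(p))=p$ and $2\sigma(p)-p=[p]_+$. So two hidden layers implement
$$(p,t)\mapsto(\sigma(p),\,t+2\sigma(p))\mapsto(p,\,t+2\sigma(p))\mapsto(p,\,t+[p]_+),$$
and similarly $(p,t)\mapsto(p,t-[p]_+)$.

If $x_1,x_2$ are within $1/16$ of bits, the NAND of those bits is exactly
$$[7-4x_1-4x_2]_+-[6-4x_1-4x_2]_+ ,$$
and neither argument is zero. After dyadic changes of coordinates, four hidden layers can therefore add this value to a third coordinate, or subtract it.

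Give each gate of the circuit its own coordinate. Evaluate the gates in order, and then undo all but the last in reverse order (Bennett, 1973). The resulting teacher has polynomial size and maps
$$(w,0)+\nu\ \longmapsto\ (w,0)+\nu+g(w)\,e_m\qquad\text{for } w\in\{0,1\}^k,\ \|\nu\|_\infty\le1/16 .$$

Let $w$ and $\nu$ be uniform. Every input is live. Condition (4) holds with $\eta=16\sqrt m$, since a unit vector has a coordinate of absolute value at least $m^{-1/2}$. Examples and their local maps can be simulated to any polynomial precision from oracle access to $g$.

A successful learner would predict $g$ at a fresh $w$ with probability at least $0.81$. For a truly random function, this probability is $1/2+o(1)$. This contradicts pseudorandomness. $\square$
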